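# On model selection consistency of a kick-one-out method for selecting response variables in high-dimensional multivariate linear regression with non-normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the kick-one-out method for selecting non-redundant response variables, which Oda, Yanagihara and Fujikoshi proved to be consistent for normal errors. We allow the error vector to be any nonsingular linear transformation of independent components with bounded moments of some order $q>8$. The numbers $p$ and $k$ of response and explanatory variables may be proportional to the sample size $n$, provided that $\limsup(p+k)/n<1$ and the coefficient matrix has rank at most $p^{o(1)}$. Under growth conditions on the penalty, one of which involves the leverages, we bound the expected number of selection errors from above and below by tail probabilities of explicit Gaussian quadratic forms. It follows that the earlier sufficient condition, which has an index $r$, remains valid when $q>\max(8,4r)$. For $r\ge2$, the number $4r$ cannot be lowered. For sparse true models with $k\ll\log p$ or $k\gg\log p$, we find the critical size of the penalty for each redundant variable, including its constant. This constant can differ from the one for normal errors.

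## 1 Introduction

Let $y$ be a $p$-dimensional response vector and $x$ a $k$-dimensional explanatory vector. We consider the multivariate linear regression model

$$y=\Theta'x+A'z,\qquad \Sigma=A'A,\tag{1}$$

where $\Theta$ is $k\times p$, $A$ is nonsingular, and $z$ has independent components with mean 0 and variance 1. Some responses may be redundant, in that they are related to $x$ only through the other responses [8]. The kick-one-out (KOO) method [12, 18] looks for them by deleting one variable at a time and comparing values of the generalized information criterion (GIC).

Oda, Yanagihara and Fujikoshi [14] studied this method for normal $z$. With sample size $n$ and $N=n-p-k+1$, they wrote the penalty as

$$\alpha=\frac nk\log\Big(1+\frac{k}{N-2}+\beta\Big),\qquad\beta>0.\tag{2}$$

Their Theorem 1 gives consistency if, for some $r\in\mathbb N$,

$$\frac{n\beta}{p^{1/2r}k^{1/2}}\to\infty,\qquad\beta\to0.\tag{3}$$

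It assumes that the true subset has bounded size and that certain random non-centrality parameters are at least of order $n$. A related result for canonical discriminant analysis is in [13].

Non-normal errors have been treated in neighboring problems. Bai, Choi, Fujikoshi and Hu [1] obtained limit theorems and consistency for KOO selection of *explanatory* variables with four moments. Their null statistics do not depend on $\Sigma$. Calhoun [4] found a kurtosis correction for the $F$-test with many regressors, and [17] studies the robustness of that test to non-normality. Dörnemann and Dette [7] proved central limit theorems for diagonal entries of a sample precision matrix.

Selecting responses raises two further difficulties. First, the residual of one response given the others is uncorrelated with them but in general not independent of them. The regression behind each KOO statistic is thus misspecified. Such regressions were studied in [11] when the number of latent components is far larger than $n$, whereas here it is $p<n$. Second, consistency needs tail probabilities with an error of $o(1/p)$, which central limit theorems do not give. We know of no earlier consistency theorem for this method with non-normal errors.

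In this paper, we assume bounded moments of some order $q>8$, $\limsup(p+k)/n<1$, and $\operatorname{rank}\Theta\le p^{o(1)}$. Under the growth conditions (8) on $\beta$, we prove two-sided bounds for every selection probability. They extend Theorem 1 of [14] in three ways.

- Condition (3) remains valid without normality if $q>4r$. For $r\ge2$, the number $4r$ cannot be lowered.
- The true subset may grow, and the random signal assumption is replaced by a weaker deterministic condition whose constant is exact.
- If the leverages are $O(k/n)$, it suffices that $n\beta\gg\sqrt{k\log 2p}+\log 2p$. For sparse true models with $k\ll\log p$ or $k\gg\log p$, we also find the critical constant.

Section 2 sets out redundancy and the KOO method, Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

## 2 Framework for selecting response variables

### 2.1 Redundancy of response variables

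Let $\omega=\{1,\dots,p\}$. As in [8, 14], the responses outside $j\subset\omega$ are redundant if $\Theta_{\bar j}-\Theta_j\Sigma_{jj}^{-1}\Sigma_{j\bar j}=O$. This says that the best linear predictor of $y_{\bar j}$ from $(y_j,x)$ does not involve $x$. For normal errors, that predictor is the conditional expectation. The left side equals $(\Theta\Sigma^{-1})_{\bar j}\Sigma_{\bar j\bar j\cdot j}$, so the smallest such subset is

$$j_*=\{\ell\in\omega:\ \text{column }\ell\text{ of }\Theta\Sigma^{-1}\text{ is nonzero}\}.\tag{4}$$

We write $p_*=\#j_*$.

### 2.2 Kick-one-out method based on GIC

We observe $Y=X\Theta+ZA$. The $n\times k$ matrix $X$ is nonrandom and has rank $k$. The rows $z_{(i)}'$ of $Z=(z_{ij})=(z_1,\dots,z_p)$ are independent copies of $z'$. All parameters may depend on $n$. Let $P_X$ be the orthogonal projection onto the columns of $X$, and let $h_1,\dots,h_n$ be its diagonal entries, the leverages. Define $T_\ell$ by

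$$1+T_\ell=\frac{[\{Y'(I-P_X)Y\}^{-1}]_{\ell\ell}}{[(Y'Y)^{-1}]_{\ell\ell}}.$$

Deleting response $\ell$ changes the GIC by $n\log(1+T_\ell)-k\alpha$ [14, Appendix 1]. With the penalty (2), the selected subset is therefore

$$\hat j=\{\ell\in\omega:\ T_\ell>k/(N-2)+\beta\}.\tag{5}$$

If $Y'(I-P_X)Y$ is singular, $\hat j$ may be defined arbitrarily.

## 3 Model selection consistency of the KOO method based on GIC

We use the following assumptions.

**Assumption A1.** $n\to\infty$ and $\limsup(p+k)/n<1$.

**Assumption A2.** $\sup_{n,j}E|z_{1j}|^q<\infty$ for some $q>8$.

**Assumption A3.** $\operatorname{rank}\Theta=O(p^\varepsilon)$ for every $\varepsilon>0$.

Since $\operatorname{rank}\Theta\le\min(k,p_*)$, Assumption A3 holds if $p_*$ is bounded, as in [14]. It also holds for any $p_*$ if $k$ is bounded. Nothing is assumed about the eigenvalues of $\Sigma$.

Next, we define the parameters that govern $T_\ell$. Put $\tilde X=X(X'X/n)^{-1/2}$, with rows $\tilde x_i'$, and $B=(X'X/n)^{1/2}\Theta A^{-1}$. Let $v^{(\ell)}$ be column $\ell$ of $(A')^{-1}$, normalized to length one, and set

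$$u_{i\ell}=z_{(i)}'v^{(\ell)},\qquad t_i=(I_k+BB')^{-1/2}(\tilde x_i-Bz_{(i)}).$$

These are standardized population residuals: $u_{i\ell}$ is that of response $\ell$ given all other variables, and $t_i$ is that of $x$ given $y$. Define

$$\begin{aligned}
\rho_\ell&=E(u_{1\ell}t_1),\qquad \mu_\ell=\sqrt{n-p}\,\rho_\ell,\\
\Omega_\ell&=I_k+\Big(1-\frac pn\Big)\frac1n\sum_{i=1}^nE\{(u_{i\ell}^2-1)t_it_i'\},\\
\sigma_\ell^2&=\frac{2k(n-p)}N+(Eu_{1\ell}^4-3)\Big(\frac{n-p}{n-k}\Big)^2\sum_{i=1}^n\Big(h_i-\frac kn\Big)^2.
\end{aligned}\tag{6}$$

The matrix $\Omega_\ell$ is a weighted mean of $I_k$ and a sandwich matrix in the sense of White [16]. The second term of $\sigma_\ell^2$ is of the type found in [4]. These parameters have the following properties (the proof is given in Appendix 1).

**Lemma 1.** *Suppose that Assumptions A1 and A2 hold.*

(i) *$\rho_\ell=0$ if and only if $\ell\notin j_*$, and*
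$$\|\rho_\ell\|^2=1-\frac{[(\Sigma+\Theta'X'X\Theta/n)^{-1}]_{\ell\ell}}{[\Sigma^{-1}]_{\ell\ell}}.$$

(ii) *Uniformly in $\ell$, $0\le\sigma_\ell^2=O(k)$, $\Omega_\ell$ is positive semidefinite, and $\Omega_\ell-I_k$ has bounded nuclear norm. If $\ell\notin j_*$, and $z$ is normal or $A$ is diagonal, then $\Omega_\ell=I_k$.*

(iii) *Let $Y_{-\ell}$ be $Y$ without column $\ell$. The non-centrality parameter of [14], which is $\delta_\ell=\|(I-P_{Y_{-\ell}})\tilde XBv^{(\ell)}\|^2$, satisfies $E\delta_\ell\le n\|\rho_\ell\|^2/(1-\|\rho_\ell\|^2)$.*

We compare $NT_\ell-k$ with

$$Q_\ell=\frac{\sigma_\ell}{\sqrt{2k}}(g'\Omega_\ell g-\operatorname{tr}\Omega_\ell)+2\mu_\ell'\Omega_\ell^{1/2}g+\|\mu_\ell\|^2,\qquad g\sim\mathcal N_k(0,I_k).\tag{7}$$

The penalty is required to satisfy, for some $\varepsilon_0>0$,

$$\beta\to0,\qquad\frac{n\beta}{\sqrt k}\to\infty,\qquad p^{1+\varepsilon_0}\sum_{i=1}^nh_i^{q/2}=O\big((n\beta)^{q/2}\big).\tag{8}$$

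The main result is as follows (the proof is given in Appendix 2).

**Theorem 1.** *Suppose that Assumptions A1–A3 and (8) hold. For each $\varepsilon\in(0,1)$, uniformly in $\ell\in\omega$,*

$$\begin{aligned}
\tfrac14P(Q_\ell>(1+\varepsilon)N\beta)-o(p^{-1})&\le P(\ell\in\hat j)\le4P(Q_\ell>(1-\varepsilon)N\beta)+o(p^{-1}),\\
\tfrac14P(Q_\ell\le(1-\varepsilon)N\beta)-o(p^{-1})&\le P(\ell\notin\hat j)\le4P(Q_\ell\le(1+\varepsilon)N\beta)+o(p^{-1}).
\end{aligned}$$

*Consequently, with*

$$\mathcal R(\varepsilon)=\sum_{\ell\notin j_*}P(Q_\ell>(1-\varepsilon)N\beta)+\sum_{\ell\in j_*}P(Q_\ell\le(1+\varepsilon)N\beta),$$

*we have*

$$\tfrac14\mathcal R(-\varepsilon)-o(1)\le E\#(\hat j\triangle j_*)\le4\mathcal R(\varepsilon)+o(1).$$

*In particular, $P(\hat j=j_*)\to1$ if $\mathcal R(\varepsilon)\to0$ for some $\varepsilon\in(0,1)$.*

For explicit statements we use the signal condition

$$\liminf_{n\to\infty}\ \min_{\ell\in j_*}\frac{(n-p)\|\rho_\ell\|^2}{N\beta}>1.\tag{9}$$

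The remaining results of this section are proved in Appendix 3.

**Corollary 1.** *Suppose that Assumptions A1–A3 hold, together with one of the following:*

(a) *$\beta$ satisfies (3), and $q>4r$;*

(b) *$\max_ih_i=O(k/n)$, $\beta\to0$, and $n\beta/(\sqrt{k\log2p}+\log2p)\to\infty$.*

*Under (9), $E\#(\hat j\triangle j_*)\to0$, and hence $P(\hat j=j_*)\to1$. If instead the upper limit of the minimum in (9) is less than 1, then $P(\hat j=j_*)\to0$.*

The signal assumption of [14] is $P(\min_{\ell\in j_*}\delta_\ell>\tau n)\to1$ for some $\tau>0$. By Lemma 1(iii), it keeps $\min_{\ell\in j_*}\|\rho_\ell\|$ away from zero, and so implies (9). Thus part (a) contains Theorem 1 of [14]. The penalty recommended there satisfies (3) with $r=2$, so it remains valid for all errors satisfying Assumption A2.

When $p\to\infty$, define the critical value for a redundant variable by

$$\eta_\ell^*=\begin{cases}2\lambda_{\max}(\Omega_\ell)\log p&\text{if }k/\log p\to0,\\ \sigma_\ell\sqrt{2\log p}&\text{if }k/\log p\to\infty.\end{cases}$$

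**Corollary 2.** *Suppose that Assumptions A1, A2 and (8) hold, $p\to\infty$, $p_*\le p^{o(1)}$, and $k/\log p$ tends to $0$ or $\infty$. Suppose also that $n\beta/(\sqrt{k\log p}+\log p)$ is bounded away from zero. Fix $\varepsilon\in(0,1)$.*

(i) *If $N\beta\ge(1+\varepsilon)\max_{\ell\notin j_*}\eta_\ell^*$ and (9) holds, then $E\#(\hat j\triangle j_*)\to0$.*

(ii) *If $N\beta\le(1-\varepsilon)\eta_\ell^*$ for $p^{1-o(1)}$ indices $\ell\notin j_*$, then $E\#(\hat j\setminus j_*)\to\infty$.*

These lower bounds concern the expected number of errors. We do not claim that they force $P(\hat j=j_*)\to0$ for every $A$, because the $T_\ell$ can be strongly dependent. The next result gives two settings in which that probability does tend to zero.

**Proposition 1.**

(i) *Let the $z_{ij}$ be i.i.d. with $t^aP(|z_{11}|>t)$ tending to a positive constant as $t\to\infty$, where $a>4$. Take $k=1$, $X=(1,0,\dots,0)'$, $\Theta=O$, $A=I$, $p=\lfloor n^{1/4}\rfloor$ and $n\beta=p^b$, where $0<b<2/a$. Then $P(\hat j=j_*)\to0$.*

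(ii) *Under the hypotheses of Corollary 2(ii), suppose that $A$ is diagonal, $p\le n^{1/4}$, and $k\ge p^c$ for some $c>0$. Then $P(\hat j=j_*)\to0$.*

If $a<4r$ in (i), we may take $b>1/(2r)$, so that (3) holds. Hence, for $r\ge2$, the number $4r$ in Corollary 1 cannot be lowered. For this design, (8) requires $n\beta$ to be at least of order $p^{2(1+\varepsilon_0)/q}$, and (i) shows that the exponent $2/q$ cannot be lowered either. We do not know whether $q>8$ can be relaxed when $r=1$.

## 4 Examples

**Example 1 (BIC).** Let $k$ and $p_*$ be bounded, with $k$ fixed, and let $p/n\to c_1\in(0,1)$. Suppose that Assumption A2 holds, $\max_ih_i=O(1/n)$, and $\min_{\ell\in j_*}n\|\rho_\ell\|^2/\log n\to\infty$. The BIC has $\alpha=\log n$, so $N\beta\sim(1-c_1)k\log n$ and (3) fails. Condition (8) holds, as shown in Appendix 3. By Corollary 2, the BIC is consistent if

$$(1-c_1)k>2\limsup_{n\to\infty}\max_{\ell\notin j_*}\lambda_{\max}(\Omega_\ell).$$

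If $A$ is diagonal, this reads $(1-c_1)k>2$ for every admissible error distribution. The expected number of false selections then diverges when $(1-c_1)k<2$.

**Example 2 (an unbalanced layout).** Let $X$ be the indicator matrix of $k/2$ groups of size 2 and $k/2$ groups of size 6. Then $n=4k$ and $\sum_i(h_i-k/n)^2=k/12$. Take $A$ diagonal, $p=\lfloor n^{1/4}\rfloor$, $p_*$ bounded, and $\min_{\ell\in j_*}\|\rho_\ell\|$ bounded away from zero. If all components have excess kurtosis $\kappa$, then

$$\sigma_\ell^2\sim\frac{8k}{3}\Big(1+\frac{\kappa}{18}\Big).$$

Choose $N\beta=\{c(16k/3)\log p\}^{1/2}$ with $1<c<4/3$. Then $P(\hat j=j_*)\to1$ for normal errors, by Corollary 2. For centered exponential errors, which have $\kappa=6$, Proposition 1(ii) gives $P(\hat j=j_*)\to0$.

## Appendix 1: Proof of Lemma 1

In the appendices we drop the index $\ell$ when it is fixed. Thus $v=(v_1,\dots,v_p)'$ denotes $v^{(\ell)}$, and we identify it with $(0',v')'\in\mathbb R^{k+p}$ when needed. Put

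$$W=YA^{-1}=\tilde XB+Z,\qquad U=(I_k,-B)'(I_k+BB')^{-1/2},\qquad\tilde z_i=(\tilde x_i',z_{(i)}')'.$$

Then $U'U=I_k$, $t_i=U'\tilde z_i$, and $\rho=U'v=-(I+BB')^{-1/2}Bv$.

For (i), the vector $Bv$ is a positive multiple of column $\ell$ of $(X'X/n)^{1/2}\Theta\Sigma^{-1}$. Also $\|\rho\|^2=1-v'(I+B'B)^{-1}v$, which is the stated formula.

For (ii), let $\kappa_{3j}$ and $\kappa_{4j}$ be the third and fourth cumulants of $z_{1j}$. Let $\bar x=n^{-1}\sum_i\tilde x_i$, so that $\|\bar x\|\le1$, and let $s=(\kappa_{3j}v_j^2)_{j\le p}$. Independence of the components gives

$$\Omega=I_k+\Big(1-\frac pn\Big)(2\rho\rho'+U'\Lambda U),\qquad\Lambda=\begin{pmatrix}O&\bar xs'\\ s\bar x'&\operatorname{diag}(\kappa_{4j}v_j^2)\end{pmatrix}.\tag{10}$$

The nuclear norm of $\Lambda$ is bounded, and $\Lambda=O$ for normal errors. If $A$ is diagonal and $\ell\notin j_*$, then $u_{i\ell}$ is independent of $t_i$. Since $n^{-1}\sum_iEt_it_i'=I_k$, (6) shows that $\Omega$ is positive semidefinite. The bounds on $\sigma^2$ follow from $Eu_{1\ell}^4\ge1$, Assumption A2, and $\sum_i(h_i-k/n)^2\le k(n-k)/n$.

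For (iii), the columns of $Y_{-\ell}$ span $\{Ww:w\perp v\}$. Therefore

$$E\delta_\ell\le\min_{w\perp v}E\|\tilde XBv+Ww\|^2=n\min_{w\perp v}\{(v+w)'(I+B'B)(v+w)-1\}=\frac{n\|\rho\|^2}{1-\|\rho\|^2}.\qquad\square$$

## Appendix 2: Proof of Theorem 1

Put $\eta=N\beta$. The positive constants $C$ and $c$ may change from line to line, and $a\lesssim b$ means $a\le Cb$. All bounds are uniform in $\ell$.

It is enough to show that every subsequence has a further subsequence on which the theorem holds. We may therefore assume either that $p\to\infty$, in which case we put $\nu=p$, or that $p$ is constant, in which case we put $\nu=\eta$. For large $n$ we then have $p\le\nu\le n$, $\nu\to\infty$, $k=o(\eta^2)$, $\eta=o(n)$, $\operatorname{rank}\Theta\le\nu^{o(1)}$, and

$$\sum_i(h_i/\eta)^{q/2}=O(\nu^{-1-c}).\tag{11}$$

For constant $p$, (11) follows from $\sum_ih_i^{q/2}\le k\le\eta^2$. We may also assume that either $\eta=\nu^{o(1)}$ or $\eta\ge\nu^c$.

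We write *whp* for "with probability $1-O(\nu^{-1-c})$". In such statements, $O$ and $o$ denote nonrandom bounds.

For a martingale with differences $\zeta_j$, let $S_j$ be its partial sums and $S$ its final value, and put $\langle S\rangle=\sum_jE(\zeta_j\zeta_j'\mid\mathcal F_{j-1})$. Call the martingale *small* if, for some fixed $s>2$,

$$\sum_jE\min(\|\zeta_j\|^2,\|\zeta_j\|^s)=O(\nu^{-1-c}).$$

To verify this, it suffices to bound $\|\zeta_j\|$ by a fixed number of terms $\xi_j$, each with $\sum_jE|\xi_j|^{s'}=O(\nu^{-1-c})$ for its own $s'>2$. By Jensen's inequality, these bounds may be checked before conditional centering.

We use three lemmas, whose proofs are given in Appendices 4, 6 and 7.

**Lemma A.1.** *Let $S$ be a small martingale in $\mathbb R^d$.*

(i) *If $\operatorname{tr}\langle S\rangle\le a^2$ whp, with $a$ nonrandom, then $\max_j\|S_j\|\le(a+\nu^{-c})\log\nu$ whp.*

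(ii) *Suppose that $d=\nu^{o(1)}$ and $\|\langle S\rangle-\Omega\|=O(\nu^{-c})$ whp, where $\Omega$ is nonrandom, positive semidefinite and of bounded norm. There is $\delta=o(1)$ such that, uniformly over Borel sets $\mathcal B$,*
$$P(S\in\mathcal B)\le2P(\Omega^{1/2}g\in\mathcal B^\delta)+O(\nu^{-1-c}).$$
*Here $g$ is standard normal in $\mathbb R^d$ and $\mathcal B^\delta$ is the closed $\delta$-neighborhood of $\mathcal B$. The same inequality holds with $S$ and $\Omega^{1/2}g$ exchanged.*

**Lemma A.2.** *If $k=\nu^{o(1)}$, there is a martingale $S$ in $\mathbb R^k$ such that, whp,*

$$\Big(\frac{NT}{1+T}\Big)^{1/2}=\{1+O(n^{-c})\}\|\mu+S\|+O(1),\qquad\|\langle S\rangle-\Omega\|\lesssim\|\rho\|^2+n^{-c}.$$

*Moreover, $S/a$ is small whenever $a\ge1$ and $\sum_i(h_i/a^2)^{q/2}=O(\nu^{-1-c})$.*

**Lemma A.3.** *Suppose that $\eta\ge\nu^c$, and let $T^\circ$ be the KOO statistic computed from $(ZA,X)$. There is a small real martingale $S$ such that, whp,*

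$$(NT^\circ-k)/\eta=S+o(1),\qquad\langle S\rangle=\sigma^2/\eta^2+O(\nu^{-c}).$$

*If $A$ is diagonal and $p\le n^{1/4}$, then also $NT^\circ-k=z_\ell'Kz_\ell+o(\eta)$ whp, where*
$$K=\frac n{n-k}\Big(P_X-\frac knI\Big).$$

By (5), $\ell$ is selected exactly when $NT-k>\eta+2k/(N-2)$.

*Case I: $\eta=\nu^{o(1)}$.* Here $k=\nu^{o(1)}$, and (11) allows $a=1$ in Lemma A.2. It also gives $\max_ih_i\le\nu^{-c}$, so $\sigma^2/(2k)=1+O(\nu^{-c})$. By Lemma 1(ii),

$$Q=\|\mu+\Omega^{1/2}g\|^2-k+O(1)\quad\text{whp}.$$

By Lemma A.2, whp $\ell$ is selected if $\|\mu+S\|>\sqrt{k+\eta}+C$, and is not selected if $\|\mu+S\|<\sqrt{k+\eta}-C$. Note that $(\sqrt{k+\eta}+O(1))^2=k+\eta+o(\eta)$.

If $\|\rho\|\le n^{-1/4}$, the four inequalities now follow from Lemma A.1(ii). Otherwise $\|\mu\|\ge cn^{1/4}$, while $\|S\|\le\nu^{o(1)}$ whp by Lemma A.1(i). Then $\ell\in\hat j$ whp and $Q>2\eta$ whp, so the inequalities again hold.

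*Case II: $\eta\ge\nu^c$.* Let $X_1$ be a basis of the column space of $X\Theta$. Let $T^{(1)}$ and $T^{(2)}$ be the KOO statistics computed from $(Y,X_1)$ and $(ZA,X_1)$; both are zero if $\Theta=O$. Projecting out either $X$ or $X_1$ removes $X\Theta$, so

$$1+T=(1+T^\circ)/\varphi,\qquad\varphi=(1+T^{(2)})/(1+T^{(1)}).$$

The matrix $X_1$ has $\nu^{o(1)}$ columns and leverages at most $h_i$. By Lemma 1(i), replacing $X$ by $X_1$ does not change $\|\rho\|$. Apply Lemma A.2 to both statistics with $a=\sqrt\eta$. Lemma A.1(i) bounds both martingales by $\nu^{-c}\sqrt\eta$ whp. Hence, whp,

$$(n-p)(1-\varphi)=\|\mu\|^2+O\{\nu^{-c}(\eta+\|\mu\|^2)\}.$$

The selection event is

$$NT^\circ-k>\{\eta+O(1)\}\varphi-(n-p+1)(1-\varphi).\tag{12}$$

By Lemmas A.3 and A.1(ii), $(NT^\circ-k)/\eta$ can be compared in both directions with $\mathcal N(0,\sigma^2/\eta^2)$, with a factor 2 and an $o(1)$ enlargement of sets.

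The same is true of the first term of (7) divided by $\eta$. Indeed, after diagonalizing $\Omega$, this is a sum of $k$ independent centered variables whose $s$th absolute moments sum to $O(k\eta^{-s})$ for every fixed $s$. It is therefore small, and its variance is $\sigma^2/\eta^2+O(\eta^{-2})$. The second term of (7) is $O\{\nu^{-c}(\eta+\|\mu\|^2)\}$ whp.

Suppose that $\|\mu\|^2\le4\eta+\sqrt k\log^2\nu$. Then, whp, the right side of (12) is $\eta-\|\mu\|^2+o(\eta)$, and the second term of (7) is $o(\eta)$. Combining the two comparisons gives the four inequalities.

For larger $\|\mu\|^2$, the right side of (12) is at most $-\|\mu\|^2/2$ whp. Both $NT^\circ-k$ and the first term of (7) are $O(\sqrt k\log\nu)+o(\eta)$ whp. Thus $\ell\in\hat j$ whp and $Q>2\eta$ whp.

Summing the inequalities over $\ell$ completes the proof. $\square$

## Appendix 3: Proofs of Corollaries 1 and 2 and Proposition 1

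By [10, Lemma 1], for $t>0$ each of the events

$$g'\Omega g-\operatorname{tr}\Omega>2\|\Omega\|_F\sqrt t+2\|\Omega\|t,\qquad g'\Omega g-\operatorname{tr}\Omega<-2\|\Omega\|_F\sqrt t\tag{13}$$

has probability at most $e^{-t}$. Here $\|\Omega\|_F^2=k+O(1)$ and $\|\Omega\|=O(1)$. Adding the normal tail bound for the linear term of (7), we obtain, for each fixed $\varepsilon'>0$,

$$P\{|Q-\|\mu\|^2|>\varepsilon'(\eta+\|\mu\|^2)\}\le C\exp\{-c\eta^2/(k+\eta)\}.\tag{14}$$

*Corollary 1.* Under (a), (8) follows from $\sum_ih_i^{q/2}\le k$ and $q>\max(8,4r)$. If $\max_ih_i=O(k/n)$, then

$$p^{1+\varepsilon_0}\sum_ih_i^{q/2}\lesssim n^{2+\varepsilon_0-q/4}k^{q/4}.$$

In that case the last condition of (8) follows from the second, which covers (b). Under either (a) or (b), the bound (14) is $o(1/p)$. Both assertions now follow from Theorem 1.

*Corollary 2.* The bound (14) is $O(p^{-c})$. Under (9), the indices in $j_*$ therefore contribute $o(1)$ to $\mathcal R(\varepsilon')$ for small $\varepsilon'$.

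Along subsequences where $\eta/(\sqrt{k\log p}+\log p)\to\infty$, (14) proves (i), and the hypothesis of (ii) cannot hold. So assume that this ratio is bounded. If $k=o(\log p)$, then $\sigma^2/(2k)\to1$, as in Case I above. In either regime, (13) with $t=(1+\varepsilon')\log p$ gives

$$P\{Q_\ell>(1+\varepsilon')\eta_\ell^*+o(\eta)\}\le p^{-1-\varepsilon'}\qquad(\ell\notin j_*).$$

This proves (i).

For (ii) with $k=o(\log p)$, use $g'\Omega g\ge\lambda_{\max}(\Omega)g_1^2$, where $g_1$ is standard normal, and $\operatorname{tr}\Omega=o(\log p)$. For $k\gg\log p$, the cumulant generating function of $(g'\Omega g-\operatorname{tr}\Omega)/\sqrt{2k}$ is $(1+o(1))t^2/2$ for $t=O(\sqrt{\log p})$. By the Gärtner–Ellis theorem [6, Theorem 2.3.6], this variable exceeds $a\sqrt{\log p}$ with probability $p^{-a^2/2+o(1)}$ for fixed $a>0$.

In both regimes, for small $\varepsilon'$, we get $P(Q_\ell>(1+\varepsilon')\eta)\ge p^{-1+c}$ for each of the specified indices. Theorem 1 gives (ii).

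*Proposition 1.* For (i), put $G=\sum_{i\ge2}z_{(i)}z_{(i)}'$ and $w=z_{(1)}$. The Sherman–Morrison formula gives

$$\frac{T_\ell}{1+T_\ell}=\frac{(G^{-1}w)_\ell^2}{(G^{-1})_{\ell\ell}(1+w'G^{-1}w)}.$$

We have $\|G/n-I\|=O_p(p/\sqrt n)$ and $\|w\|=O_p(\sqrt p)$, so $\|nG^{-1}w-w\|=o_p(1)$. Since $p^{-b}\max_\ell w_\ell^2\to\infty$ in probability, so does $p^{-b}\max_\ell nT_\ell$. Thus $\hat j$ is nonempty with probability tending to one, whereas $j_*=\emptyset$.

For (ii), Case II above applies. Fix a small $\varepsilon'>0$. By (12) and Lemma A.3, with probability tending to one, every $\ell\notin j_*$ with $z_\ell'Kz_\ell>(1+\varepsilon')\eta$ is selected. These events are independent. By Lemmas A.3 and A.1(ii), at least $p^{1-o(1)}$ of them have probability at least $p^{-1+c}$. Hence one of them occurs with probability tending to one. $\square$

## Appendix 4: Proof of Lemma A.1

Let $b=\nu^{-c_0}$ with $c_0>0$ small. Smallness and Markov's inequality show that, whp,

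$$\max_j\|\zeta_j\|\le b,\qquad\sum_jE(\|\zeta_j\|^21_{\{\|\zeta_j\|>b\}}\mid\mathcal F_{j-1})\le b^2.$$

Truncate each difference at $b$ and recenter it. Whp, this changes the partial sums by at most $b$ and $\langle S\rangle$ by at most $2b^2$. It does not increase the conditional covariances. We may thus assume that $\|\zeta_j\|\le2b$.

For (i), stop before the trace of the predictable covariance exceeds $a^2$. Then apply the dimension-free Bernstein inequality [15, Theorem 3.4],

$$P\Big(\max_j\|S_j\|>t\Big)\le2\exp\{-t^2/(2a^2+4bt/3)\}.$$

For (ii), we use Lindeberg's method with completion of the variance, as in [2], and iterate the resulting inequality, in the spirit of [5].

Let $V_j$ be the predictable covariance up to step $j$, and let $m$ be the last step. Put $\Omega_1=\Omega+\nu^{-c}I$ with $c$ small. By stopping, we may assume that $V_m\preceq\Omega_1$ always, and that $\|\Omega_1-V_m\|=O(\nu^{-c})$ whp. With an independent $g$, set

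$$\tilde S_j=S_j+(\Omega_1-V_j)^{1/2}g.$$

Then $\tilde S_m-S$ and $\tilde S_0-\Omega^{1/2}g$ are $o(1)$ whp.

Put $\delta=b^{1/4}$. Mollification gives a function $\phi$ with $1_{\mathcal B}\le\phi\le1_{\mathcal B^\delta}$ whose third derivative has norm at most $Cd^3\delta^{-3}$. Let $\tau_j=\operatorname{tr}(V_j-V_{j-1})\le4b^2$.

Given $\mathcal F_{j-1}$, the vectors $\tilde S_j$ and $\tilde S_{j-1}$ have the laws of $w+\zeta_j$ and $w+\xi$. Here $w=S_{j-1}+(\Omega_1-V_j)^{1/2}g$, and $\xi\sim\mathcal N(0,V_j-V_{j-1})$ is independent of $w$. The first two moments of $\zeta_j$ and $\xi$ agree, and both third absolute moments are $O(b\tau_j)$. Also, conditionally,

$$E\|\xi\|^31_{\{\|\xi\|>\delta\}}\lesssim b\tau_j\nu^{-2},\qquad P(w\in\mathcal B^{2\delta})\le2P(w+\xi\in\mathcal B^{3\delta}).$$

The third derivative of $\phi$ vanishes outside $\mathcal B^\delta$, so Taylor's formula gives

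$$|E\{\phi(\tilde S_j)-\phi(\tilde S_{j-1})\mid\mathcal F_{j-1}\}|\lesssim d^3b^{1/4}\tau_j\{P(\tilde S_{j-1}\in\mathcal B^{3\delta}\mid\mathcal F_{j-1})+\nu^{-2}\}.\tag{15}$$

Let $F(\mathcal B)$ be the supremum of $P(\tilde S_\pi\in\mathcal B)$ over stopping times $\pi$. Since $V_j$ is predictable, $\pi(t)=\max\{j:\operatorname{tr}V_j\le t\}$ is a stopping time. For any Borel set $\mathcal B$,

$$E\sum_j\tau_j1_{\{\tilde S_{j-1}\in\mathcal B\}}\le\int_0^{\operatorname{tr}\Omega_1}P(\tilde S_{\pi(t)}\in\mathcal B)\,dt\le CdF(\mathcal B).$$

Sum (15) between an arbitrary stopping time and $i\in\{0,m\}$. Since $d^4b^{1/4}\le\nu^{-c}$, we obtain

$$F(\mathcal B)\le P(\tilde S_i\in\mathcal B^\delta)+\nu^{-c}F(\mathcal B^{3\delta})+\nu^{-2}.$$

A bounded number of iterations yields $F(\mathcal B)\le2P(\tilde S_i\in\mathcal B^{C\delta})+3\nu^{-2}$. The choices $i=0$ and $i=m$ give the two assertions. $\square$

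## Appendix 5: Two auxiliary lemmas

We use Burkholder's inequality [3] in the form

$$\Big\|\max_j|S_j|\Big\|_{L^s}^2\le C_s\sum_j\|\zeta_j\|_{L^s}^2\qquad(s\ge2).$$

Let $(\xi_i,\xi_i^*)$, $i\le n$, be independent pairs of centered variables with bounded $L^q$ norms. For a nonrandom vector $a$, a symmetric matrix $G$, and its off-diagonal part $G^\circ$, the inequality gives

$$\|a'\xi\|_{L^q}\lesssim\|a\|,\qquad\|\xi'G^\circ\xi^*\|_{L^q}\lesssim\|G\|_F,\qquad\|\xi'G\xi-E\xi'G\xi\|_{L^{q/2}}\lesssim\|G\|_F.\tag{16}$$

If the $\xi_i$ are i.i.d. with variance one and cumulants $\kappa_3,\kappa_4$, then

$$\operatorname{Var}(\xi'G\xi+a'\xi)=2\|G\|_F^2+\|a\|^2+\kappa_4\sum_iG_{ii}^2+2\kappa_3\sum_iG_{ii}a_i.\tag{17}$$

We now add the columns of $Z$ one at a time, using Greville's recursion for minimum-norm solutions [9]. For $w=(w_0',w_1,\dots,w_p)'\in\mathbb R^{k+p}$, let $a_j(w)$ be the minimum-norm solution of

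$$\tilde X'a=w_0,\qquad z_i'a=w_i\quad(i\le j).$$

Let $R_j$ project onto the orthogonal complement of $(X,z_1,\dots,z_{j-1})$. Put

$$m_j=n-k-j+1,\qquad e_j(w)=w_j-z_j'a_{j-1}(w),\qquad f_j=\min\{2,\ m_j/z_j'R_jz_j\},$$

and $\langle w,\tilde w\rangle_j=w_0'\tilde w_0+\sum_{i\le j}w_i\tilde w_i$. We have $R_ja_{j-1}=0$. Whenever $z_j'R_jz_j\ge m_j/2$,

$$\begin{aligned}
a_j(w)&=a_{j-1}(w)+f_je_j(w)R_jz_j/m_j,\\
m_ja_j(w)'a_j(\tilde w)-m_{j-1}a_{j-1}(w)'a_{j-1}(\tilde w)&=f_je_j(w)e_j(\tilde w)-a_{j-1}(w)'a_{j-1}(\tilde w).
\end{aligned}\tag{18}$$

We always define increments by the right sides of (18). We replace them by zero after the first step at which one of the bounds in use has failed. This stopping is predictable. Moment bounds for an increment are conditional on the past and apply before stopping. In particular, (16) gives $\|f_j-1\|_{L^{q/2}}\lesssim n^{-1/2}$.

**Lemma A.4.** *Let $\|w\|\le2$, and suppose that $w_0=0$ or $k\le\sqrt n$. With probability $1-O(n^{-1-c})$, for all $j\le p$,*

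$$z_j'R_jz_j\ge m_j/2,\qquad\big|m_j\|a_j(w)\|^2-\langle w,w\rangle_j\big|\le n^{-c},\qquad\|a_j(w)-a_0(w)\|_\infty\le n^{-1/2-c}.$$

*The same holds when $X$ is absent.*

*Proof.* By (16), the first bound fails with total probability $O(n^{1-q/4})$. Stop when it fails or when $m_j\|a_j\|^2>5$. Put $\gamma_j=|w_j|+n^{-1/2}$, so that $\sum_j\gamma_j^2=O(1)$.

The process $m_j\|a_j\|^2-\langle w,w\rangle_j$ starts at $O(n^{-1/2})$. Its increment is

$$(f_j-1)w_j^2+f_j(e_j^2-w_j^2)-\|a_{j-1}\|^2,$$

which has $L^{q/2}$ norm $O(n^{-1/2}\gamma_j)$. Its conditional mean is $E\{(f_j-1)e_j^2\}=O(n^{-1/2}\gamma_j^2)$. The maximum of the stopped process therefore has $L^{q/2}$ norm $O(n^{-1/2})$. Markov's inequality gives the second bound, and that bound prevents $m_j\|a_j\|^2$ from exceeding 5.

Each coordinate of $a_j-a_{j-1}$ has $L^{q/2}$ norm $O(\gamma_j/n)$. Since $E(e_jR_jz_j)=-R_ja_{j-1}=0$ conditionally, its conditional mean is $O(\gamma_jn^{-3/2})$. The maximum over $j$ of each coordinate of $a_j-a_0$ thus has $L^{q/2}$ norm $O(1/n)$. It exceeds $n^{-1/2-c}$ with probability $O(n^{-(1/2-c)q/2})$. As $q>8$, a union bound over the $n$ coordinates finishes the proof. $\square$

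The columns on which $v$ puts large weight are treated together. Fix $\theta$ with $\max\{1/4,\,2/(q-2)\}<\theta<1/3$. Put $J=\min(p,\lfloor n^\theta\rfloor)$ and $Z_{[J]}=(z_1,\dots,z_J)$. Then

$$\sum_{J<j\le p}j^{-q/2}=O(n^{-1-c}).\tag{19}$$

A subscript $[J]$ on a vector or on $U$ means that the coordinates or rows belonging to $z_{J+1},\dots,z_p$ are deleted.

**Lemma A.5.** *Let $G$ be a nonrandom symmetric $n\times n$ matrix of bounded norm, and put $E_G=Z_{[J]}'GZ_{[J]}-(\operatorname{tr}G)I_J$. Suppose that $\|G\|_F\lesssim s$ and $\sum_i|G_{ii}/s|^{q/2}=O(\nu^{-1-c})$; the choice $s=\sqrt n$ is always allowed. For nonrandom $w\in\mathbb R^J$ and $\tilde w\in\mathbb R^n$ of norm at most one, whp*

$$\|E_G\|_F\lesssim n^{1/8}Js,\qquad\|E_Gw\|\lesssim\min(n^{1/8}J^{1/2}s,\ n^{17/24}),\qquad\|Z_{[J]}'\tilde w\|\lesssim n^{5/24}.$$

*Proof.* The diagonal of $G$ contributes sums over independent rows to $E_G$ and $E_Gw$. After division by $Js$ and $J^{1/2}s$, respectively, these are small martingales with bounded variance. Lemma A.1(i) bounds them by $C\log\nu$ whp.

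The contributions of $G^\circ$, after the same divisions, have bounded $L^q$ norms by (16). They exceed $n^{1/8}$ with probability $O(n^{-q/8})$. This proves the bounds involving $s$.

For any predictable vectors $y_j$ of norm at most one, Burkholder's and Markov's inequalities give

$$\sum_{j\le J}(z_j'y_j)^2\le J+n^{1/4}J^{1/2}\le2n^{5/12}\tag{20}$$

with probability $1-O(n^{-q/8})$. Taking $y_j=\tilde w$ proves the last bound.

It remains to prove the bound $n^{17/24}$. With $s=\sqrt n$, the diagonal contribution to $E_Gw$ is $O(\sqrt{nJ}\log\nu)$, which suffices. Coordinate $j$ of the other contribution is

$$w_jz_j'G^\circ z_j+z_j'G^\circ\sum_{i<j}w_iz_i+z_j'G^\circ\sum_{j<i\le J}w_iz_i.$$

The first terms form a vector of $L^q$ norm $O(\sqrt n)$, which is $O(n^{5/8})$ whp. By (16), all the inner sums have norm at most $\sqrt{2n}$ whp. Applying (20) in the forward and backward orders bounds the other two vectors by $Cn^{1/2+5/24}$. $\square$

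## Appendix 6: Proof of Lemma A.2

Let $U_j\in\mathbb R^k$ be the row of $U$ belonging to $z_j$. Order the columns of $Z$ so that $|v_j|+\|U_j\|$ is nonincreasing; it is then $O(\sqrt{k/j})$. Put $\gamma_j=|v_j|+\|U_j\|+n^{-1/2}$. Fixed powers of $k$ are $\nu^{o(1)}$ and will be absorbed by reducing $c$.

We apply $a_j$ and $e_j$ to $U$ column by column. Use Lemma A.4 for $v$, the columns of $U$, and their pairwise sums and differences. Whp, every inner product $m_ja_j(w)'a_j(\tilde w)$ among these vectors is then within $O(n^{-c})$ of $\langle w,\tilde w\rangle_j$. In particular, $\|a_j(U)\|\lesssim n^{-1/2}$.

Since $W'a_p(U)=O$, the columns of $a_p(U)$ span the orthogonal complement of $W$ in the column space of $(X,Z)$. Also

$$\|a_p(v)\|^2=v'\{Z'(I-P_X)Z\}^{-1}v,\qquad\|P_Wa_p(v)\|^2=v'(W'W)^{-1}v,$$

and the ratio of these is $1+T$. Hence $T/(1+T)$ is the squared cosine of the angle between $a_p(v)$ and the span of $a_p(U)$. Put $\Delta_j=m_ja_j(U)'a_j(v)-\langle U,v\rangle_j$. As $m_p=N$, we get

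$$T/(1+T)=\{1+O(n^{-c})\}\|\rho+\Delta_p\|^2\quad\text{whp}.\tag{21}$$

*The first $J$ columns.* Put $F=n^{-1}(\tilde X,Z_{[J]})'(\tilde X,Z_{[J]})-I$. By Lemma A.5, whp $\|F\|=o(1)$ and $\|Fv_{[J]}\|+\|FU_{[J]}\|\le n^{-7/24+o(1)}$. Using $(I+F)^{-1}=I-F+F(I+F)^{-1}F$, we obtain

$$\Delta_J=-U_{[J]}'Fv_{[J]}+O(n^{-1/2-c}).$$

The vector $-\sqrt N\,U_{[J]}'Fv_{[J]}$ is a sum of $n$ independent centered terms, one for each row. We take these as the first differences of $S$. The part of term $i$ involving $\tilde x_i$ has $L^q$ norm $O(\sqrt{h_i})$, and the rest has $L^{q/2}$ norm $O(\sqrt{k/n})$. This gives the asserted smallness for these terms.

Define

$$\Phi_j=\langle v,v\rangle_j\langle U,U\rangle_j+\langle U,v\rangle_j\langle U,v\rangle_j'.$$

The calculation behind (10) shows that the total covariance of these terms is $(N/n)(\Phi_J+U'\Lambda U)+O(n^{-c})$. Here we used that deleting the coordinates $j>J$ changes $\Lambda$ by $O(\max_{j>J}|v_j|)$.

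*The remaining columns.* For $j>J$, (18) gives

$$\Delta_j-\Delta_{j-1}=\xi_j+(f_j-1)e_j(U)e_j(v),$$

where $\xi_j$ is $e_j(U)e_j(v)$ minus its conditional mean. The remaining differences of $S$ are these increments, conditionally centered and multiplied by $\sqrt N$.

The uncentered increment also equals

$$(f_j-1)U_jv_j+f_j\{e_j(U)e_j(v)-U_jv_j\}-a_{j-1}(U)'a_{j-1}(v).$$

After multiplication by $\sqrt N$, it is bounded by terms with $L^{q/2}$ norm $O(\gamma_j^2)$, with $L^q$ norm $O(\sqrt k\,\gamma_j)$, and with $L^{q/2}$ norm $O(\sqrt{k/n})$. By (19) and $q>8$, these differences are small.

The conditional mean of the increment is

$$U_jE\{(f_j-1)e_j(v)\}-a_{j-1}(U)'E\{(f_j-1)e_j(v)z_j\}.$$

By Hölder's and Bessel's inequalities, both expectations have norm $O\{n^{-1/2}(|v_j|+n^{-1/2})\}$. The first terms sum to $O(n^{-1/2})$ because $\|U\|=1$. The second terms sum to $O(n^{-1/2})$ because $\|a_{j-1}(U)\|\lesssim n^{-1/2}$. Thus $\sqrt N\Delta_p=S+O(1)$ whp. Since $\sqrt N\rho=\mu+o(1)$, (21) gives the first assertion.

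Finally, $(f_j-1)e_j(U)e_j(v)$ has $L^2$ norm $O(\sqrt{k/n}\,\gamma_j^2)$. Its total effect on $\langle S\rangle$ is $O(n^{-c})$ by the Cauchy–Schwarz inequality.

Apply (17) to linear combinations of the coordinates of $\xi_j$. The cumulant terms are $O(n^{-1-c}\gamma_j^2)$, because $\|a_{j-1}(v)\|_\infty\le n^{-1/2-c}$. Substituting the approximate inner products in the other terms gives

$$\begin{aligned}
\operatorname{Cov}(\xi_j\mid\mathcal F_{j-1})&=\frac{\Phi_j-\Phi_{j-1}}{m_j}+\frac{\Phi_{j-1}}{m_jm_{j-1}}+O(n^{-1-c}\gamma_j^2)\\
&=\frac{\Phi_j}{m_j}-\frac{\Phi_{j-1}}{m_{j-1}}+O(n^{-1-c}\gamma_j^2).
\end{aligned}$$

This telescopes. Since $\Phi_p=I_k+\rho\rho'$, whp

$$\langle S\rangle=I_k+\rho\rho'+(N/n)U'\Lambda U+O(n^{-c}).$$

Comparison with (10) completes the proof. $\square$

## Appendix 7: Proof of Lemma A.3

Order the columns so that $|v_j|$ is nonincreasing, whence $v_j^2\le1/j$. Put $V_j=\sum_{i\le j}v_i^2$ and $\gamma_j=|v_j|+n^{-1/2}$.

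Write $a_j=a_j(v)$. Let $b_j$, $R_j^0$, $f_j^0$ and $n_j=n-j+1$ be the counterparts of $a_j$, $R_j$, $f_j$ and $m_j$ when $X$ is absent. Then $b_j$ is the projection of $a_j$ onto $(z_1,\dots,z_j)$, so $d_j=a_j-b_j$ is orthogonal to $b_j$. Put

$$D_j=\|b_j\|^2,\qquad H_j=\|d_j\|^2,\qquad M_j=m_j\|a_j\|^2-n_jD_j=m_jH_j-kD_j.$$

By Lemma A.4,

$$NT^\circ-k=M_p/D_p=\{1+O(n^{-c})\}n_pM_p\quad\text{whp}.\tag{22}$$

*The first $J$ columns.* Let $G_0=Z_{[J]}'Z_{[J]}/n$ and $G_1=Z_{[J]}'(I-P_X)Z_{[J]}/(n-k)$. We have $\operatorname{tr}K=0$, $\|K\|_F^2=kn/(n-k)$, and $G_0-G_1=E_K/n$.

Lemma A.5 with $s=\sqrt n$ shows that, whp, $\|G_i-I\|=o(1)$ and $\|G_i^{-1}v_{[J]}-v_{[J]}\|\lesssim n^{-7/24}$ for $i=0,1$. By (11) and Jensen's inequality, the lemma also applies to $K$ with $s=\eta$. Put $u=Z_{[J]}v_{[J]}$. Then, whp,

$$\begin{aligned}
nM_J&=\frac{n_J}{n}v_{[J]}'G_1^{-1}E_KG_0^{-1}v_{[J]}+O(Jk/n)\\
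&=\frac{n_J}{n}u'Ku+O\{\eta(n^{-1/6}J^{1/2}+n^{-11/24}J)+Jk/n\}\\
&=\frac{n_J}{n}u'Ku+O(n^{-c}\eta).
\end{aligned}\tag{23}$$

Let $L$ be the strictly lower triangular part of $K$. Revealing the rows of $Z_{[J]}$ in turn makes

$$u'Ku=\sum_i\{K_{ii}(u_i^2-V_J)+2u_i(Lu)_i\}$$

a martingale. Row $i$ and column $i$ of $L$ have squared norm $O(h_i)$. So $u'Ku/\eta$ is small, by (11) and (16). With $\Gamma=L'L$ and $y=L'(K_{11},\dots,K_{nn})'$, the predictable variance of $u'Ku$ is

$$\operatorname{Var}(u_1^2)\sum_iK_{ii}^2+4E(u_1^3)\,y'u+4V_J\,u'\Gamma u.\tag{24}$$

We show that (24) concentrates. First we bound $\|L\|$ by Cotlar's classical argument. Let $\|\cdot\|_{(4)}$ denote the Schatten 4-norm, and put $L_\pm=L\pm L'$. In the expansion of $\operatorname{tr}(L_++L_-)^4=0$, the terms of odd degree in $L_-$ vanish by transposition. Hölder's inequality then gives $\|L_-\|_{(4)}^2\le6\|L_+\|_{(4)}^2$. Hence

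$$\|L\|^2\lesssim\|L_+\|_{(4)}^2\lesssim\sqrt k\le\eta.$$

It follows that $\|y\|\lesssim\eta^{3/2}$, $|y_i|\lesssim\eta\sqrt{h_i}$ and $\Gamma_{ii}\lesssim h_i$. Also, row $i$ of $\Gamma$ has squared norm $O(\eta h_i)$.

Let $\Gamma_-$ be the strictly lower triangular part of $\Gamma$. By (11), the martingales $y'u$, $\Gamma_-u$ and $u'\Gamma u-Eu'\Gamma u$ are all small after division by $\eta^{3/2}$. The first two have total variance $O(\eta^3)$, so Lemma A.1(i) bounds them by $C\eta^{3/2}\log\nu$ whp. The third has predictable variance $O(k+\|\Gamma_-u\|^2)$, so it is $O(\eta^{3/2}\log^2\nu)$ whp.

Thus, whp, (24) is within $O(\nu^{-c}\eta^2)$ of its mean. By (17), that mean is

$$n^2\Psi_J+(Eu_{1\ell}^4-3)\sum_iK_{ii}^2+O(kn^{-c}),\qquad\Psi_j=2V_j^2\Big(\frac1{m_j}-\frac1{n_j}\Big).\tag{25}$$

In particular, Lemma A.1(i) gives $n|M_J|\lesssim\eta\log\nu$ whp.

*The remaining columns.* Stop when a bound of Lemma A.4 fails for either recursion, or when $n|M_j|>\eta^{3/2}$ for some $j\ge J$. Before stopping,

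$$n^2H_j\lesssim\eta_1^2,\qquad\text{where }\eta_1^2=k+\eta^{3/2}=o(\eta^2).$$

For $j>J$, omit the subscript $j-1$ from $a,b,d,D,H$. By (18),

$$\begin{aligned}
M_j-M_{j-1}&=\xi_j+\xi_j^*,\\
\xi_j&=(z_j'd)\{z_j'(a+b)-2v_j\}-H,\\
\xi_j^*&=(f_j-f_j^0)(v_j-z_j'b)^2+(f_j-1)(\xi_j+H).
\end{aligned}$$

The conditional mean of $\xi_j$ is zero.

The matrix $R_j/m_j-R_j^0/n_j$ has trace zero and squared Frobenius norm $k/(m_jn_j)$. The map $t\mapsto\min(2,1/t)$ is Lipschitz on $[0,\infty)$. So (16) gives $\|f_j-f_j^0\|_{L^{q/2}}\lesssim\sqrt k/n$, and Hölder's inequality gives

$$\|\xi_j^*\|_{L^2}\lesssim\eta_1\gamma_j^2/n.$$

The conditional means of the increments therefore sum to $O(\eta_1/n)=o(\eta/n)$. The total effect of the $\xi_j^*$ on the predictable variance is $O(n^{-2-c}\eta^2)$.

To check smallness, put $F_j=n|f_j-f_j^0|/\eta$, which has bounded $L^{q/2}$ norm. Use

$$F_j(z_j'b)^2\le\{F_j^2+n^2(z_j'b)^4\}/n.$$

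Then $n|M_j-M_{j-1}|/\eta$ is bounded by terms of four kinds:

- those with $L^{q/2}$ norm $O(v_j^2)$;
- those with $L^q$ norm $O(|v_j|)$;
- those with $L^{q/2}$ norm $O(n^{-1/2})$;
- those with $L^{q/4}$ norm $O(n^{-1})$.

By (19) and $q>8$, the centered increments multiplied by $n/\eta$ are small.

Formula (17) and the bound $\|a+b\|_\infty\le2n^{-1/2-c}$ give

$$\operatorname{Var}(\xi_j\mid\mathcal F_{j-1})=2H^2+4HD+4v_j^2H+O(n^{-c}H\gamma_j^2).$$

Before stopping, we have

$$D=\frac{V_{j-1}}{n_j}+O(n^{-1-c}),\qquad H=V_{j-1}\Big(\frac1{m_j}-\frac1{n_j}\Big)+O\Big(\frac{kn^{-c}+\eta^{3/2}}{n^2}\Big).$$

Substitution yields

$$\begin{aligned}
\operatorname{Var}(\xi_j\mid\mathcal F_{j-1})&=2V_{j-1}^2\Big(\frac1{m_j^2}-\frac1{n_j^2}\Big)+4v_j^2V_{j-1}\Big(\frac1{m_j}-\frac1{n_j}\Big)+O\Big(\frac{\nu^{-c}\eta^2\gamma_j^2}{n^2}\Big)\\
&=\Psi_j-\Psi_{j-1}+O\Big(\frac{\nu^{-c}\eta^2\gamma_j^2}{n^2}\Big).
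\end{aligned}\tag{26}$$

The stopped martingale thus has predictable variance $O(\eta^2/n^2)$. By Lemma A.1(i), whp $n|M_j|\lesssim\eta\log\nu$ up to and including the stopping step. Since $\eta\ge\nu^c$, this is $o(\eta^{3/2})$. Together with Lemma A.4, it shows that whp no stopping occurs.

Define $S$ as $n_p/\eta$ times the martingale formed by the row differences of $u'Ku/n$, followed by the centered increments for $j>J$. It is small. By (22) and (23), $(NT^\circ-k)/\eta=S+o(1)$ whp. By (25) and (26), whp

$$\eta^2\langle S\rangle=n_p^2\Psi_p+(Eu_{1\ell}^4-3)\frac{n_p^2}{n^2}\sum_iK_{ii}^2+O(\nu^{-c}\eta^2)=\sigma^2+O(\nu^{-c}\eta^2).$$

Finally, if $A$ is diagonal and $p\le n^{1/4}$, then $J=p$ and $u=\pm z_\ell$ in the original ordering. The last assertion follows from (22) and (23). $\square$
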